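# The Exact Logarithmic Regret against Smooth Predictors under Mixable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the coefficient of $\ln T$ in the minimax regret of on-line regression with vector predictions under any smooth non-degenerate mixable loss. It is half the best constant in a deterministic matrix inequality. The formula holds for all generalised linear predictors and, if the signals are announced in advance, for every smooth parametric pool, however singular. For Bregman losses and signals in random order, the coefficient is instead half the largest Takeuchi trace. Under the Kullback-Leibler loss both quantities count degrees of freedom. Under the Brier loss they can differ by a factor proportional to the number of parameters.

**Keywords:** On-line learning, minimax regret, mixable games, defensive forecasting.

## 1. Introduction

In on-line regression a learner is shown a signal $x_t$, commits to a prediction $\gamma_t$, and pays $\lambda(\gamma_t,y_t)$ once the outcome $y_t$ is disclosed. Nothing is assumed about the origin of the data. Performance is measured by the regret, the amount by which the total loss after $T$ steps exceeds that of the best predictor in a given pool.

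For a mixable loss and a smooth pool with $k$ parameters the regret is $O(\ln T)$, and the coefficient of $\ln T$ is the price of learning the pool. Dzhamtyrova and Kalnishkan (2021) found this price for softmax linear predictors with $n$ features and $d$ classes under the Kullback-Leibler loss. It is $n(d-1)/2$, which they interpret as half the number of degrees of freedom. They also point out how few optimality results of this kind exist. What replaces the number of degrees of freedom for other losses and other pools?

This paper gives an answer. Near a fixed predictor, a signal and a distribution of outcomes determine two $k\times k$ matrices: the expected Hessian $H$ of the loss and the covariance $G$ of its gradient. Let $\kappa$ be the best constant in

$$\sum_t \operatorname{tr}(G_tV_t^{-1})\le\kappa\ln\|V_T\|,\qquad V_t=I+H_1+\dots+H_t ,$$

where each pair $(H_t,G_t)$ may be multiplied by a positive weight. We prove that the minimax regret is $(\kappa/2+o(1))\ln T$, with $\kappa$ maximised over the pool. This holds for every generalised linear pool. If the signals are announced in advance, it holds for every smooth pool, including neural networks with smooth activations. No identifiability, and no convexity in the parameter, is required.

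The formula reveals two effects that cannot be seen in the Kullback-Leibler game with softmax linear predictors. First, the order of the signals matters. Shuffling them can divide the coefficient by nearly $k/2$, although the outcomes remain adversarial, and can never divide it by more than $k$. Second, for a non-linear pool, concealing future signals can multiply the coefficient by an arbitrarily large factor.

### 1.1. Related Work

Sharp results are most developed for the logarithmic loss; see Rissanen (1996) and Xie and Barron (2000). Cesa-Bianchi and Lugosi (2001) obtain half the dimension as an upper bound on the coefficient for general parametric classes. Regression with this loss is treated by Kakade and Ng (2005), Foster et al. (2018), Shamir (2020), Dzhamtyrova and Kalnishkan (2021), Wu et al. (2022), and Drmota et al. (2026).

For the square loss, Vovk (2001) found the coefficient for linear regression. Quadratic games without signals were solved by Takimoto and Warmuth (2000), Abernethy et al. (2008), and Koolen et al. (2014). Zhdanov and Vovk (2010) give upper bounds for generalised linear pools. For general losses, Rakhlin and Sridharan (2015) determine rates up to logarithmic factors.

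The closest result for general losses is due to Yamanishi (1999). Under his conditions the regret is asymptotic to $\frac{k}{2c}\ln T$, where $c$ depends on the loss. Corollary 4 shows that no formula of this shape holds in our generality. We know of no earlier determination of the coefficient for general losses with vector predictions and signals.

The trace $\operatorname{tr}(GH^{-1})$ comes from model selection (Takeuchi, 1976; Murata et al., 1994). Our adversary generalises the dependent process of Takimoto and Warmuth (2000); see also Abernethy et al. (2009, Section 7.3). Our learner combines the Newton update of Hazan et al. (2007), defensive forecasting (Chernov et al., 2010), and the Aggregating Algorithm (Vovk, 1998). We also borrow Taylor approximation on small cubes from Yomdin (1983), epochs defined by determinants from Abbasi-Yadkori et al. (2011), and an exchangeability argument of the kind used by Forster and Warmuth (2002).

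## 2. Preliminaries

### 2.1. Games and Losses

A game has a compact metric outcome space $\Omega$, a prediction space $\Gamma\subseteq\mathbb R^m$, and a Borel loss $\lambda:\Gamma\times\Omega\to[0,+\infty]$. A strategy $\mathcal S$ computes $\gamma_t\in\Gamma$ from $x_t$ and the earlier signals and outcomes. We write $\mathrm{Loss}_{\mathcal S}(T)=\sum_{t\le T}\lambda(\gamma_t,y_t)$.

Primes denote transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\|w\|_V^2=w'Vw$. Derivatives of $\lambda$ are taken in the prediction.

Fix a set $U\subseteq\Gamma$ that is open in $\mathbb R^m$. A distribution $P$ on $\Omega$ is *balanced* at $z\in U$ if $\mathbf E_P\nabla\lambda(z,Y)=0$. For such $P$ put

$$h(z,P)=\mathbf E_P\nabla^2\lambda(z,Y),\qquad g(z,P)=\mathbf E_P\nabla\lambda(z,Y)\nabla\lambda(z,Y)' .$$

We assume throughout that the game is *regular* in the following sense.

- **(R1)** It is $\eta$-mixable for some $\eta>0$. We use only the consequence that the Aggregating Algorithm merges any $n$ strategies into one whose loss exceeds that of each by at most $\eta^{-1}\ln n$ (Vovk, 1998).
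- **(R2)** The loss and its derivatives up to order three are finite and continuous on $U\times\Omega$.
- **(R3)** For each $z\in U$, the origin is interior to the convex hull of $\{\nabla\lambda(z,y):y\in\Omega\}$.
- **(R4)** If $P$ is balanced at $z$, then $h(z,P)\succ0$ and $z$ minimises $\mathbf E_P\lambda(\cdot,Y)$ over $\Gamma$.

The game is *of Bregman type* if $h(z,P)$ does not depend on the balanced distribution $P$.

The square loss on a convex body and the Kullback-Leibler loss on the simplex are regular and of Bregman type. Here $\Omega=\Gamma$, the set $U$ is the interior, and the affine hull of the simplex is identified isometrically with $\mathbb R^{d-1}$. In both games $\nabla\lambda(z,y)=h(z)(z-y)$. So $P$ is balanced when its mean is $z$, and then $g=h\operatorname{Cov}_P(Y)h$. On the simplex,

$$\operatorname{Cov}_P(Y)\preceq\Sigma(z)=\operatorname{diag}(z)-zz' ,$$

with equality when $P$ is carried by the vertices. On the tangent space, the Kullback-Leibler loss has $h=\Sigma^{-1}$ and the Brier loss $\|\gamma-y\|^2$ has $h=2I$.

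On-line optimisation of a compact family of smooth strongly convex functions on a convex body is also regular if (R3) holds. It need not be of Bregman type.

### 2.2. Competitors

The signal space $X$ is compact metric. The parameter set $\Theta\subset\mathbb R^k$ is compact and is the closure of its interior. Competitor $\theta$ predicts $\xi(\theta,x)\in U$. We assume that $\xi$ is defined for $\theta$ in a neighbourhood of $\Theta$, and that $\xi$ and all its derivatives in $\theta$ are continuous in $(\theta,x)$. Put $J(\theta,x)=\partial\xi(\theta,x)/\partial\theta$ and

$$\mathrm{Reg}_{\mathcal S}(T)=\mathrm{Loss}_{\mathcal S}(T)-\min_{\theta\in\Theta}\mathrm{Loss}_\theta(T).$$

The pool is *generalised linear* if $\xi(\theta,x)=\sigma(A_x\theta)$, where the matrix $A_x$ is continuous in $x$ and $\sigma$ is a smooth map with injective derivative. Softmax linear predictors have this form with $A_x\theta=((\theta_i-\theta_d)'x)_{i<d}$.

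Let $\mathcal K(\theta,x)$ be the set of pairs

$$(H,G)=\big(J'h(z,P)J,\ J'g(z,P)J\big),$$

where $z=\xi(\theta,x)$, $J=J(\theta,x)$, and $P$ is balanced at $z$. A *schedule* at $\theta$ is a finite sequence of pairs $(H_j,G_j)\in\bigcup_x\mathcal K(\theta,x)$ with weights $\mu_j>0$, $j=1,\dots,l$. Write $\Lambda_j=I+\sum_{i\le j}\mu_iH_i$. Define $\kappa(\theta)$ and $\tau(\theta)$ as the least non-negative numbers such that every schedule satisfies

$$\sum_{j=1}^l\mu_j\operatorname{tr}(G_j\Lambda_j^{-1})\le\kappa(\theta)\ln\|\Lambda_l\| ,\tag{1}$$

$$\sum_{j=1}^l\mu_j\operatorname{tr}(G_j\Lambda_l^{-1})\le\tau(\theta).\tag{2}$$

Scaling up the weights shows that $\tau(\theta)$ is the supremum of the Takeuchi trace $\operatorname{tr}(\bar G\bar H^{+})$ over convex combinations $(\bar H,\bar G)$ of pairs, where $\bar H^+$ is the pseudoinverse. Let $\kappa^*$ and $\tau^*$ be the suprema of $\kappa$ and $\tau$ over $\Theta$.

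The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the game and the pool. Fix a compact neighbourhood $Z\subset U$ of $\xi(\Theta\times X)$. By weak compactness, $cI\preceq h\preceq CI$ and $g\preceq CI$ on $Z$. Hence $G\preceq CH$ for all pairs. We shall often use the following consequence of the concavity of $\ln\det$: for $V\succ0$ and $H\succeq0$,

$$\operatorname{tr}\big(H(V+H)^{-1}\big)\le\ln\det(V+H)-\ln\det V\le\operatorname{tr}(HV^{-1}).\tag{3}$$

## 3. Loss Bounds

The lower bound applies to every pool.

**Theorem 1** *For every $\varepsilon>0$ there are a non-random sequence of signals, a random sequence of outcomes, and a constant $C_\varepsilon$ such that all strategies $\mathcal S$ and all $T\ge1$ satisfy*

$$\mathbf E\,\mathrm{Reg}_{\mathcal S}(T)\ge\Big(\frac{\kappa^*}{2}-\varepsilon\Big)\ln T-C_\varepsilon .$$

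*With $\tau^*$ in place of $\kappa^*$, the signals can be taken i.i.d. from a finitely supported distribution, and the bound holds even if $\mathcal S$ sees all of them in advance.*

The proof is in Section 4. The matching upper bound is proved in Section 5.

**Theorem 2** *Suppose that (a) the pool is generalised linear, or (b) the signals $x_1,\dots,x_T$ are announced before the first step. For each horizon $T$ there is a strategy $\mathcal S$ such that, for all signals and outcomes,*

$$\mathrm{Reg}_{\mathcal S}(T)\le\Big(\frac{\kappa^*}{2}+o(1)\Big)\ln T .$$

*If the game is of Bregman type and the signals are a uniformly random permutation of an arbitrary sequence, the same strategy satisfies*

$$\mathbf E\sup_{y_1,\dots,y_T}\mathrm{Reg}_{\mathcal S}(T)\le\Big(\frac{\tau^*}{2}+o(1)\Big)\ln T .$$

*The terms $o(1)$ do not depend on the data.*

An i.i.d. sequence is a mixture of randomly permuted sequences, so both coefficients are exact. The next statement compares them with the number of degrees of freedom.

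**Proposition 3** *Let $\operatorname{rk}(\theta)$ be the dimension of the span of the rows of all $J(\theta,x)$, $x\in X$. Let $\omega(\theta)$ be the least $\omega\ge0$ such that $G\preceq\omega H$ for all pairs at $\theta$. Then*

$$\omega(\theta)\le\tau(\theta)\le\kappa(\theta)\le\omega(\theta)\operatorname{rk}(\theta).$$

*In particular, $\tau^*\le\kappa^*\le k\tau^*$. If every signal has a pair with $G=\omega(\theta)H$, then $\tau(\theta)=\kappa(\theta)=\omega(\theta)\operatorname{rk}(\theta)$.*

**Proof** A single pair gives $\tau\ge\operatorname{tr}(GH^+)$, and $G\preceq\operatorname{tr}(GH^+)H$. Thus $\omega\le\tau$.

Repeat a schedule $n$ times. During the $i$th repetition the accumulated matrix is at most $i\Lambda_l$. So (1) bounds $\sum_{i\le n}1/i$ times the left side of (2) by $\kappa\ln(n\|\Lambda_l\|)$. Letting $n\to\infty$ gives $\tau\le\kappa$.

By (3), the left side of (1) is at most $\omega\ln\det\Lambda_l\le\omega\operatorname{rk}(\theta)\ln\|\Lambda_l\|$. For the last claim, average finitely many pairs with $G=\omega H$ whose ranges span the space of dimension $\operatorname{rk}(\theta)$. ■

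In the Kullback-Leibler game $\omega=1$ is attained by outcomes at the vertices. The coefficient is therefore half the largest number of degrees of freedom. For softmax linear predictors this recovers the leading term of Dzhamtyrova and Kalnishkan (2021). The same predictors behave differently under the Brier loss.

**Corollary 4** *Take the Brier game with $d$ classes and softmax linear predictors with $x\in\mathbb R^n$, $\|x\|\le1$, and $\|\theta\|\le B$. The minimax regret is $(c_B+o(1))\ln T$, where*

$$\frac{n(d-1)}{d}\le c_B\le n(d-1)\min\Big\{\frac{e^{2B}}d,\frac12\Big\}.$$

*If $n\ge2$, then $c_B\to n(d-1)/2$ as $B\to\infty$.*

The largest mixability constant of the Brier game is $1$ (Vovk and Zhdanov, 2009). The usual aggregation bound, which charges $1/(2\eta)$ for each degree of freedom, therefore has coefficient $n(d-1)/2$. For bounded $B$ this is too large by a factor of order $d$.

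The next theorem shows that the order of the signals can change the coefficient by a factor of order $k$, the most that Proposition 3 permits.

**Theorem 5** *For every $k\ge2$ and $\varepsilon>0$, the Brier game with $k+1$ classes has a pool, affine in $\theta\in\mathbb R^k$ and with $k$ signals, for which $\tau^*\le1+\varepsilon$ and $\kappa^*\ge k/2-\varepsilon$.*

Finally, Theorem 2 is false if both (a) and (b) are dropped.

**Theorem 6** *For every $A>0$ there are a square-loss game on a rectangle and a pool polynomial in one parameter with the following property. If signals are revealed one at a time, the minimax regret $R_T$ satisfies $\limsup_T R_T/\ln T>A\kappa^*$.*

Corollary 4 and Theorems 5 and 6 are proved in Appendix B.

**Remark 7** *Upper bounds on $\kappa(\theta)$ have certificates that generalise $\ln\det$. Namely, $\kappa(\theta)$ is the least $\beta$ for which some non-decreasing function $\Phi$ on positive definite matrices satisfies*

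$$\Phi(aV)=\Phi(V)+\beta\ln a,\qquad \Phi(V+\mu H)-\Phi(V)\ge\mu\operatorname{tr}\big(G(V+\mu H)^{-1}\big)$$

*for all $a,\mu>0$ and all pairs at $\theta$. Such a function gives (1) by telescoping. Conversely, let $\Phi(V)$ be the infimum of the right side of (1) minus its left side, over possibly empty schedules started from $V$ instead of $I$. This function is non-decreasing, has the required scaling, and vanishes at $I$. Prepending a pair to a schedule gives the second property.*

**Remark 8** *The remainder in our bounds is $o(\ln T)$, whereas Dzhamtyrova and Kalnishkan (2021) obtain $O(1)$ for their pool. We make no claim of computational efficiency. When neither (a) nor (b) holds, Theorem 1 still applies, but the exact coefficient remains open.*

## 4. Proof of the Lower Bound

Both bounds use a way of correcting a distribution that is almost balanced.

**Lemma 9** *For each $z\in Z$ there is a weakly continuous map $P\mapsto P^z$ such that $P^z$ is balanced at $z$ and*

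$$\|P^z-P\|_{\mathrm{TV}}\le C\|\mathbf E_P\nabla\lambda(z,Y)\| .$$

*It preserves finiteness of the support.*

**Proof** By (R2) and (R3), the function $\min_{\|e\|=1}\max_y e'\nabla\lambda(z,y)$ is continuous and positive on $Z$. So the convex hull of the gradients contains the ball of some radius $c$ about the origin, for all $z\in Z$. Choose finitely supported distributions $Q_i^\pm$ with mean gradients $\mp ce_i$. Let $b=\mathbf E_P\nabla\lambda(z,Y)$, and let $b_i^\pm$ be the positive and negative parts of $b_i$. Take $P^z$ to be the normalisation of $P+c^{-1}\sum_i(b_i^+Q_i^++b_i^-Q_i^-)$. ■

If $\kappa^*=\tau^*=0$, draw outcomes balanced at the predictions of a fixed competitor. By (R4) the expected regret is non-negative. We may therefore assume that both numbers are positive.

By Lemma 9, the pairs of any schedule at $\theta$ are limits of pairs at nearby parameters. Hence $\kappa$ and $\tau$ are lower semicontinuous, and their suprema are approached in the interior of $\Theta$.

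Choose an interior point $\theta_0$ and a schedule at $\theta_0$ with *value* $\beta>0$. For the first assertion, the value is the left side of (1) divided by $\ln\|\Lambda_l\|$, and we require $\beta\ge\kappa^*-\varepsilon$. For the second, it is the left side of (2), and we require $\beta\ge\tau^*-\varepsilon$.

Let $(H_j,G_j)$ come from a signal $x^j$ and a distribution $P_j$. By Carathéodory's theorem, $P_j$ can be taken finitely supported. Restrict the pool to $\theta_0$ plus the range of $\sum_jH_j$. This does not change $\beta$, so we may assume $\sum_jH_j\succ0$.

We use a small number $r>0$ and a large number $v$. In this section $c$ and $C$ may depend on the schedule, but not on $r$, $v$, or $T$.

**The signals.** We choose independent, possibly non-random, indices $j_t$ and put $x_t=x^{j_t}$. Write

$$\bar H_t=\mathbf EH_{j_t},\qquad \bar G_t=\mathbf EG_{j_t},\qquad V_t=vI+\sum_{i\le t}\bar H_i .$$

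We claim that the indices can be chosen so that

$$V_t\succeq c(v+t)I,\qquad\sum_{t\le T}\operatorname{tr}(\bar G_tV_t^{-1})\ge\beta\ln T-C_v .\tag{4}$$

For the second assertion, draw the indices i.i.d. with probabilities proportional to $\mu_j$. Then $V_t=vI+t\bar H$ and $\operatorname{tr}(\bar G\bar H^{-1})\ge\beta$, which gives (4).

For the first, let $M=\|\Lambda_l\|>1$ and proceed in cycles $e=0,1,\dots$. Cycle $e$ runs through $j=1,\dots,l$ and repeats index $j$ exactly $\lfloor vM^e\mu_j\rfloor$ times. By induction, $V_t\preceq vM^e\Lambda_j$ during these repetitions. So the cycle contributes at least $\beta\ln M-CM^{-e}$ to the sum in (4). It ends by step $CvM^e$, and $V_t\succeq cvM^eI$ throughout it when $v$ is large. This proves (4).

**The outcomes.** Put $\theta_1=\theta_0$. On step $t$ let $z_t=\xi(\theta_t,x_t)$ and draw $Y_t$ from $P_{j_t}^{z_t}$. Define

$$f_t(\theta)=\lambda(\xi(\theta,x_t),Y_t),\qquad u_t=\nabla f_t(\theta_t),\qquad\theta_{t+1}=\theta_t-\chi_tV_t^{-1}u_t ,$$

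where $\chi_t$ is the indicator of $\|\theta_t-\theta_0\|\le r$. Let $\mathcal F_t$ be generated by the first $t$ indices and outcomes.

Since the outcomes are balanced, $(\theta_t)$ is a martingale. Its increments have norm at most $C/(v+t)$, so $\mathbf E\|\theta_t-\theta_0\|^2\le C/v$. Take $r$ so small that the ball of radius $2r$ about $\theta_0$ lies in $\Theta$. Then take $v$ so large that $\theta_t$ never leaves this ball and, by Chebyshev's inequality, $\Pr(\chi_t=0)\le r$.

The term of $\nabla^2f_t(\theta_t)$ containing second derivatives of $\xi$ has conditional mean zero. Lemma 9 therefore gives

$$\big\|\mathbf E(u_tu_t'\mid\mathcal F_{t-1})-\bar G_t\big\|\le Cr,\qquad\big\|\mathbf E(\nabla^2f_t(\theta_t)\mid\mathcal F_{t-1})-\bar H_t\big\|\le Cr.\tag{5}$$

**The regret.** Given all the indices and the earlier outcomes, $Y_t$ is balanced at $z_t$. By (R4), every learner has expected loss at least $\sum_t\mathbf Ef_t(\theta_t)$.

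We compare this with the loss of $\theta_{T+1}$. Put $D_t=\theta_{T+1}-\theta_t$, so that $\mathbf E\|D_t\|^2\le C/t$. Taylor's formula gives

$$f_t(\theta_{T+1})-f_t(\theta_t)\le u_t'D_t+\tfrac12D_t'\nabla^2f_t(\theta_t)D_t+Cr\|D_t\|^2 .$$

By the martingale property and (5),

$$\mathbf Eu_t'D_t=-\mathbf E\chi_tu_t'V_t^{-1}u_t\le-\operatorname{tr}(\bar G_tV_t^{-1})+Cr/t .$$

In the quadratic term, replacing $D_t$ by $D_{t+1}$ changes the expectation by at most $Ct^{-3/2}$. The matrix

$$\mathbf E(D_{t+1}D_{t+1}'\mid\mathcal F_t)=\sum_{t<i\le T}V_i^{-1}\mathbf E(\chi_iu_iu_i'\mid\mathcal F_t)V_i^{-1}$$

differs from the non-random matrix $S_t=\sum_{t<i\le T}V_i^{-1}\bar G_iV_i^{-1}$ by at most $Cr/t$ in expected norm. Since $\|S_t\|\le C/t$, inequality (5) yields

$$\mathbf ED_t'\nabla^2f_t(\theta_t)D_t\le\operatorname{tr}(\bar H_tS_t)+Cr/t+Ct^{-3/2}.$$

Exchanging the order of summation,

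$$\sum_{t\le T}\operatorname{tr}(\bar H_tS_t)=\sum_{i\le T}\operatorname{tr}\big((V_{i-1}-vI)V_i^{-1}\bar G_iV_i^{-1}\big)\le\sum_{i\le T}\operatorname{tr}(\bar G_iV_i^{-1}).$$

Together these estimates give

$$\mathbf E\,\mathrm{Reg}_{\mathcal S}(T)\ge\frac12\sum_{t\le T}\operatorname{tr}(\bar G_tV_t^{-1})-Cr\ln T-C .$$

Choose $r$ with $Cr\le\varepsilon/2$ and apply (4). This proves Theorem 1.

## 5. Loss Bounds and the Defensive Newton Algorithm

We first compete with a finite pool that is nearly linear. We then cut an arbitrary pool into a small number of pieces, each nearly linear at every relevant scale.

### 5.1. Nearly Linear Pools

We use the following case of the minimax inequality of Fan (1972), known in defensive forecasting as Levin's lemma. Let $F(P,y)$ be jointly continuous in $y\in\Omega$ and in the distribution $P$ on $\Omega$, with the weak topology. If $\mathbf E_PF(P,Y)\le0$ for every $P$, then some $P$ satisfies $F(P,y)\le0$ for all $y$.

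**Lemma 10** *For every $\varepsilon\in(0,1/2)$ there are $\rho_0,c_1,C_1>0$ with the following property. Let $\theta_0\in\Theta$, let $\mathcal E\subset\Theta$ be a finite set within distance $\rho_0$ of $\theta_0$, and let $\bar\theta\in\mathcal E$. Let $V_0\succeq\rho_0^{-2}I$, and let $w:\mathcal E\to\mathbb R^k$ satisfy $\|w(\theta)\|_{V_0}\le1$. Put $J_t=J(\theta_0,x_t)$ and*

$$r_t(\theta)=\xi(\theta,x_t)-\xi(\bar\theta,x_t)-J_tw(\theta).$$

*There is a strategy that produces, along with its predictions, points $z_t\in Z$ and pairs $(H_t,G_t)\in\mathcal K(\theta_0,x_t)$ such that for all data, all $t$, and all $\theta\in\mathcal E$,*

$$\begin{aligned}\mathrm{Loss}(t)-\mathrm{Loss}_\theta(t)\le{}&\frac12\sum_{i\le t}\operatorname{tr}\big((G_i+C\varepsilon H_i)V_i^{-1}\big)+\varepsilon\ln|\mathcal E|+1\\&+\sum_{i\le t}\Big(C_1\|r_i(\theta)\|^2-c_1\|\xi(\theta,x_i)-z_i\|^2\Big),\end{aligned}$$

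*where $V_i=V_{i-1}+H_i$.*

**Proof** The strategy keeps a point $w_t$ in the ellipsoid $\|w\|_{V_0}\le1$, starting from $w_1=0$. On step $t$ put

$$z^0=\xi(\theta_0,x_t),\qquad z_t=\xi(\bar\theta,x_t)+J_tw_t,\qquad q(y)=\nabla\lambda(z_t,y),\qquad u(y)=J_t'q(y).$$

The point $z_t$ and the predictions of all $\theta\in\mathcal E$ lie within $C\rho_0$ of $z^0$.

For a trial distribution $P$ define $b=\mathbf E_Pq$, $h=h(z^0,P^{z^0})$, and $g=g(z^0,P^{z^0})$. Put

$$H=J_t'hJ_t,\qquad G=J_t'gJ_t,\qquad V=V_{t-1}+H,\qquad\gamma=z_t-\alpha b .$$

By (R2), the constant $\alpha>0$ can be fixed, independently of $\varepsilon$, so that $\gamma\in Z$ and

$$\mathbf E_P\big(\lambda(\gamma,Y)-\lambda(z_t,Y)\big)\le-\frac\alpha2\|b\|^2.\tag{6}$$

This gain will pay for the errors caused by $P$ not being balanced. Lemma 9 gives

$$\|\mathbf E_P\nabla^2\lambda(z_t,Y)-h\|+\|\mathbf E_Pqq'-g\|\le C(\|b\|+\rho_0).\tag{7}$$

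For small $\rho_0$ it follows that $\mathbf E_Pqq'\preceq g+\varepsilon h+C\varepsilon^{-1}\|b\|^2I$. Since $\operatorname{tr}(J_tV^{-1}J_t')\le C\rho_0^2$, we obtain

$$\mathbf E_Pu'V^{-1}u\le\operatorname{tr}\big((G+\varepsilon H)V^{-1}\big)+\frac\alpha4\|b\|^2.\tag{8}$$

For $\theta\in\mathcal E$ write $r=r_t(\theta)$, $\Delta=\xi(\theta,x_t)-z_t$, and $\delta=J_t(w(\theta)-w_t)=\Delta-r$. Define

$$R_{t,\theta}(P,y)=\lambda(z_t,y)-\lambda(z_t+\Delta,y)+q(y)'\delta+\frac{1-\varepsilon}2\delta'h\delta+c_1\|\Delta\|^2-C_1\|r\|^2 .$$

We have $(1-\varepsilon)\delta'h\delta\le(1-\varepsilon/2)\Delta'h\Delta+C\varepsilon^{-1}\|r\|^2$. Taylor's formula, (7), and $\|\Delta\|\le C\rho_0$ now give

$$\begin{aligned}\mathbf E_PR_{t,\theta}&\le-b'r+\big(C\|b\|+C\rho_0+c_1-c\varepsilon\big)\|\Delta\|^2+(C\varepsilon^{-1}-C_1)\|r\|^2\\&\le\frac\alpha4\|b\|^2+(C\rho_0+c_1-c\varepsilon)\|\Delta\|^2+(C\varepsilon^{-1}-C_1)\|r\|^2 .\end{aligned}$$

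As a function of $y$, the quantity $R_{t,\theta}$ varies by at most $C(\rho_0\|\Delta\|+\|r\|)$. By Hoeffding's lemma,

$$\varepsilon\ln\mathbf E_Pe^{R_{t,\theta}/\varepsilon}\le\mathbf E_PR_{t,\theta}+C\varepsilon^{-1}\big(\rho_0^2\|\Delta\|^2+\|r\|^2\big)\le\frac\alpha4\|b\|^2,\tag{9}$$

if we take $c_1=c\varepsilon/2$, then $\rho_0$ small and $C_1$ large.

Consider the potential

$$\Psi_t=\varepsilon\ln\sum_{\theta\in\mathcal E}\exp\Big(\varepsilon^{-1}\sum_{i\le t}R_{i,\theta}\Big),$$

where the earlier terms have their realised values and the last is evaluated at $(P,y)$. By Jensen's inequality and (9), $\mathbf E_P(\Psi_t-\Psi_{t-1})\le\alpha\|b\|^2/4$. Combining this with (6) and (8), we see that the continuous function

$$F(P,y)=\lambda(\gamma,y)-\lambda(z_t,y)+\frac{u(y)'V^{-1}u(y)-\operatorname{tr}((G+\varepsilon H)V^{-1})}{2(1-\varepsilon)}+\Psi_t-\Psi_{t-1}$$

satisfies $\mathbf E_PF(P,Y)\le0$ for every $P$.

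The strategy picks $P_t$ with $F(P_t,\cdot)\le0$, predicts the corresponding $\gamma$, and records the corresponding $h_t,H_t,G_t$. After seeing $y_t$ it puts $q_t=q(y_t)$ and $u_t=u(y_t)$. It lets $w_{t+1}$ be the projection of $w_t-(1-\varepsilon)^{-1}V_t^{-1}u_t$ onto the ellipsoid in the norm $\|\cdot\|_{V_t}$.

Projection does not increase the distance to $w(\theta)$, so

$$\frac{1-\varepsilon}2\Big(\|w_{t+1}-w(\theta)\|_{V_t}^2-\|w_t-w(\theta)\|_{V_{t-1}}^2\Big)\le q_t'\delta+\frac{1-\varepsilon}2\delta'h_t\delta+\frac{u_t'V_t^{-1}u_t}{2(1-\varepsilon)} .$$

The sum of the right sides over the first $t$ steps is therefore at least $-1/2$.

Now add up the inequalities $F(P_i,y_i)\le0$ for $i\le t$. Use $\Psi_0=\varepsilon\ln|\mathcal E|$ and $\Psi_t\ge\sum_{i\le t}R_{i,\theta}$. The terms $\lambda(z_i,y_i)$ cancel, and we get the stated bound with $(G_i+\varepsilon H_i)/(1-\varepsilon)$ inside the trace. This matrix is at most $G_i+C\varepsilon H_i$. ■

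### 5.2. Flat Sets

Fix an integer $s\ge2$, let $T$ be large, and put $\rho=T^{-1/s}$. Constants $C_s$ may depend on $s$.

Let $\mathcal N\subset\Theta$ be a $1/T$-net with at most $CT^k$ points. Replacing $\Theta$ by $\mathcal N$ changes the regret by at most $C$. Divide $\mathcal N$ among at most $C\rho^{-k}$ cubes of side $\rho$.

For such a cube $Q$ with centre $\theta_Q$, let $\phi(\theta)\in\mathbb R^N$ list the monomials of degrees $1,\dots,s$ in $(\theta-\theta_Q)/\rho$. Because the linear monomials are included, $\|D\phi(\theta)w\|\ge\|w\|/\rho$. Taylor's formula gives matrices $B_x$ with $\|B_x\|\le C_s\rho$ such that, on $Q\times X$,

$$\|\xi(\theta,x)-\xi(\theta_Q,x)-B_x\phi(\theta)\|\le C_s/T,\qquad\|J(\theta,x)-B_xD\phi(\theta)\|\le C_s/T.\tag{10}$$

Put $W_t=I+\sum_{i\le t}B_{x_i}'B_{x_i}$. Divide time into epochs $(t_{j-1},t_j]$ with $t_0=0$. Epoch $j$ ends on the first step $t$ with $\det W_t\ge\rho^{-1}\det W_{t_{j-1}}$, or on step $T$. For large $T$ a single step at most doubles the determinant, and $\det W_T\le(1+T)^N$. Hence there are at most $C_s$ epochs, and

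$$W_{t_j}\preceq2\rho^{-1}W_{t_{j-1}}.\tag{11}$$

**Lemma 11** *The set $\mathcal N\cap Q$ can be partitioned into at most $C_s\rho^{-k}$ sets $\mathcal E$, each with a base point $\theta_0\in\mathcal E$, such that*

$$\min_{w\in\mathbb R^k}\|\phi(\theta)-\phi(\bar\theta)-D\phi(\theta_0)w\|_W\le C_s\rho\big(1+\|\phi(\theta)-\phi(\bar\theta)\|_W\big)\tag{12}$$

*for all $\theta,\bar\theta\in\mathcal E$ and each of the matrices $W=W_{t_{j-1}}$. For a generalised linear pool, the partition and base points can be chosen independently of the signals.*

We call these sets *flat*. The lemma is proved in Appendix A. What matters is that the exponent $k$ does not grow with the number of epochs. Under either hypothesis of Theorem 2, the learner knows the flat sets before the first step. This is the only use of those hypotheses.

### 5.3. The Strategy

Fix $\varepsilon\in(0,1/2)$ and a flat set $\mathcal E$ with base point $\theta_0$. We construct a strategy $\mathcal S_{\mathcal E}$ that restarts Lemma 10 in each epoch. Let $z_i$ and $(H_i,G_i)$ be the points and pairs produced so far, over all epochs, and put

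$$\bar V_t=\rho^{-2}I+\sum_{i\le t}H_i .$$

Call $\theta\in\mathcal E$ *alive* after step $t$ if

$$\sum_{i\le t}\|\xi(\theta,x_i)-z_i\|^2\le\ln^2T .$$

Consider the epoch that starts after step $a=t_{j-1}$. If nobody is alive, the strategy makes a fixed prediction from then on. Otherwise it picks an alive $\bar\theta$. For each alive $\theta$, let $w(\theta)$ attain the minimum in (12) with $W=W_a$.

By the triangle inequality and (10), $\|\phi(\theta)-\phi(\bar\theta)\|_{W_a}\le C_s\ln T$. The vector $D\phi(\theta_0)w(\theta)$ is an orthogonal projection of this difference, so it obeys the same bound. Using $H_i\preceq CJ_i'J_i$ and (10), we get

$$\|w(\theta)\|_{\bar V_a}^2\le C_s\|D\phi(\theta_0)w(\theta)\|^2_{W_a}\le C_s\ln^2T .$$

For large $T$, Lemma 10 therefore applies to the alive competitors with initial matrix $\bar V_a/\ln^3T$. The strategy follows it until the epoch ends.

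The residuals are negligible. By (10), (11), and (12),

$$\sum_{a<i\le t_j}\|r_i(\theta)\|^2\le C_s\rho^{-1}\cdot\rho^2\ln^2T+C_s/T=o(1).$$

The restart is also cheap. Let $V_i\preceq\bar V_i$ be the matrices used by the lemma in this epoch, and let $a<t\le t_j$. By (3),

$$\sum_{a<i\le t}\operatorname{tr}(H_iV_i^{-1})\le\ln\frac{\det\bar V_t}{\det\bar V_a}+3k\ln\ln T\le\sum_{a<i\le t}\operatorname{tr}(H_i\bar V_{i-1}^{-1})+3k\ln\ln T .$$

Since $H_i\preceq CI$, telescoping gives $\sum_i\operatorname{tr}(H_i(\bar V_{i-1}^{-1}-\bar V_i^{-1}))\le C$. As $G_i\preceq CH_i$ and $V_i^{-1}\succeq\bar V_i^{-1}$, it follows that

$$\sum_{a<i\le t}\operatorname{tr}\big(G_i(V_i^{-1}-\bar V_i^{-1})\big)\le C\ln\ln T .$$

Now sum the bound of Lemma 10 over the at most $C_s$ epochs. If $\theta$ is alive after step $t-1$, then

$$\begin{aligned}\mathrm{Loss}_{\mathcal S_{\mathcal E}}(t)-\mathrm{Loss}_\theta(t)\le{}&\frac12\mathcal I(\theta_0)+(C_s\varepsilon+o(1))\ln T\\&-c_1\sum_{i\le t}\|\xi(\theta,x_i)-z_i\|^2 .\end{aligned}\tag{13}$$

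Here $\mathcal I(\theta_0)$ is the supremum of $\sum_{i\le T}\operatorname{tr}(G_i\bar V_i^{-1})$ over all choices $(H_i,G_i)\in\mathcal K(\theta_0,x_i)$. Applying (1) with all weights equal to $\rho^2$ gives

$$\mathcal I(\theta_0)\le\kappa^*\ln(1+CT).\tag{14}$$

Inequality (13) deals with competitors that stay alive. If $\theta$ ceases to be alive on step $t$, it shows that $\mathcal S_{\mathcal E}$ is then ahead of $\theta$ by at least $c_1\ln^2T-C_s\ln T$.

To preserve this lead, let $\mathcal S'$ merge all strategies of the form "follow some $\mathcal S_{\mathcal E}$ up to some step, then follow some $\theta\in\mathcal N$". There are at most $T|\mathcal N|^2$ of them, so merging costs $C\ln T$. For large $T$, the loss of $\mathcal S'$ is thus at most that of every competitor that ceases to be alive.

The final strategy $\mathcal S$ merges $\mathcal S'$ with the at most $C_s\rho^{-2k}$ strategies $\mathcal S_{\mathcal E}$. It satisfies

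$$\mathrm{Reg}_{\mathcal S}(T)\le\frac12\max_{\theta_0\in\mathcal N}\mathcal I(\theta_0)+\Big(\frac{2k}{\eta s}+C_s\varepsilon+o(1)\Big)\ln T.\tag{15}$$

### 5.4. Random Order

Suppose the game is of Bregman type and the signals are randomly permuted. Fix $\theta_0\in\mathcal N$. Now $H_t$ depends only on $x_t$, so $\mathcal I(\theta_0)=\sum_ta_t$, where

$$a_t=\max\{\operatorname{tr}(G\bar V_t^{-1}):(H_t,G)\in\mathcal K(\theta_0,x_t)\}\in[0,C\rho^2].$$

Condition on the items in positions $t+1,\dots,T$. This determines $\bar V_t$ and $a_{t+1},\dots,a_T$, while $x_t$ is uniform among the remaining $t$ items. By (2) with weights $\rho^2$, the conditional mean of $a_t$ is at most $\tau^*/t$.

Since $e^{a_t/\rho}\le1+(1+C\rho)a_t/\rho$, taking these conditional expectations for $t=1,\dots,T$ in turn gives

$$\mathbf Ee^{\mathcal I(\theta_0)/\rho}\le\exp\big((1+C\rho)\tau^*(1+\ln T)/\rho\big).$$

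Consequently,

$$\mathbf E\max_{\theta_0\in\mathcal N}\mathcal I(\theta_0)\le\rho\ln|\mathcal N|+(1+C\rho)\tau^*(1+\ln T)=(\tau^*+o(1))\ln T.\tag{16}$$

Substitute (14) or (16) into (15). The quantity $2k/(\eta s)+C_s\varepsilon$ can be made arbitrarily small by choosing first $s$ and then $\varepsilon$. Letting these choices vary slowly enough with $T$ proves both parts of Theorem 2.

## Appendix A. Proof of the Partition Lemma

**Generalised linear pools.** Cut $Q$ into at most $C\rho^{-k}$ cubes of side at most $\rho^2$. Let $\theta,\bar\theta,\theta_0$ be net points in one of them, and take $w=\theta-\bar\theta$. Put $e=\phi(\theta)-\phi(\bar\theta)-D\phi(\theta_0)w$. Then $\|e\|\le C_s\rho$.

The derivative of $\sigma$ is Lipschitz and uniformly injective on compact sets. For large $T$ this gives

$$\|\xi(\theta,x)-\xi(\bar\theta,x)-J(\theta_0,x)w\|\le C\rho^2\|A_xw\|\le C\rho^2\|\xi(\theta,x)-\xi(\bar\theta,x)\| .$$

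By (10), $\|B_xe\|\le C\rho^2\|B_x(\phi(\theta)-\phi(\bar\theta))\|+C_s/T$ for every $x$. Square, sum over the signals, and use $1/T\le\rho^2$. This proves (12) for every signal sequence.

**General pools.** We use two facts from real algebraic geometry.

1. Any $n\ge1$ polynomials of degree at most $D$ in $k$ variables realise at most $C(k,D)n^k$ sign vectors in $\{-,0,+\}^n$ (Warren, 1968; Pollack and Roy, 1993).
2. For every semialgebraic set $\mathcal A\subseteq\mathbb R^N\times\mathbb R^p$ there is a constant $K$ with the following property. Each fibre $\{v:(v,a)\in\mathcal A\}$ is a disjoint union of at most $K$ sets. Within each of these, any two points are joined by a piecewise smooth path of length at most $K$ times their distance (Kurdyka and Parusiński, 2006).

For each epoch let $M_j=W_{t_{j-1}}^{1/2}$. Let $\Pi_j(\theta)$ be the orthogonal projector onto the range of $L=M_jD\phi(\theta)$. The matrix $L$ has full column rank, so $\Pi_j=L(L'L)^{-1}L'$. Its entries lie in $[-1,1]$. They are ratios of polynomials in $\theta$ of degree at most $C_s$, with the positive denominator $\det(L'L)$.

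Classify the points of $Q$ by comparing every entry of every $\Pi_j$ with every multiple of $\rho$ in $[-1,1]$. This involves at most $C_s/\rho$ polynomials. By the first fact there are at most $C_s\rho^{-k}$ classes. On each class $Q'$, every $\Pi_j$ varies by at most $C_s\rho$.

Two comparisons for each entry suffice to describe $Q'$ inside $Q$. So $Q'$ is defined by at most $C_s$ polynomial conditions of degree at most $C_s$. Treat their coefficients, the entries of $M_j$, $\theta_Q$, and $\rho$ as parameters. Then all the sets $M_j\phi(Q')$ are fibres of finitely many semialgebraic sets that depend only on $s$ and $k$. The second fact splits each $M_j\phi(Q')$ into at most $C_s$ parts.

Let $v$ and $\bar v$ lie in one part, and join them inside it by a path of length at most $C_s\|v-\bar v\|$. The parameter $\theta$ is an affine function of $M_j\phi(\theta)$, so this path is the image of a piecewise smooth path in $Q'$. Its velocity at $M_j\phi(\theta)$ therefore lies in the range of $\Pi_j(\theta)$. Integrating along the path, we obtain for every $\theta_0\in Q'$

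$$\|(I-\Pi_j(\theta_0))(v-\bar v)\|\le C_s\rho\,\|v-\bar v\| .$$

This is (12) for epoch $j$, even without the term $1$.

Pull the parts back to $Q'$ and take their common refinement over the at most $C_s$ epochs. This multiplies the number of sets by at most $C_s$. Intersect the sets with $\mathcal N$ and choose any base point in each non-empty intersection. Lemma 11 follows.

## Appendix B. Proofs for the Examples

### B.1. Proof of Corollary 4

The pool is generalised linear, so $c_B=\kappa^*/2$. Also $\operatorname{rk}(\theta)=n(d-1)$. At a prediction $p$ we have $h=2I$, and the largest $g$ is $4\Sigma(p)$.

At $\theta=0$ we have $\Sigma=I/d$ on the tangent space. Proposition 3 gives $\kappa(0)=2n(d-1)/d$, which is the lower bound. In general, $\Sigma(p)\preceq\operatorname{diag}(p)\preceq(e^{2B}/d)I$. Moreover, $\Sigma(p)\preceq I/2$, because its absolute row sums are $2p_i(1-p_i)$. Proposition 3 now gives the upper bound.

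Let $n\ge2$. Take distinct unit vectors $b_1,\dots,b_d$ in order along a short arc of a great circle, and put $\theta_i=Rb_i$. For $i<d$ let $v_i$ be the unit bisector of $b_i$ and $b_{i+1}$. Use the signal $v_i/2$ and the signals $v_i/2+R^{-2}e$, where $e$ runs through an orthonormal basis of $v_i^\perp$. Constants in the rest of this proof do not depend on $R$.

At these signals, $p_i$ and $p_{i+1}$ are $1/2+O(1/R)$, and the other probabilities are $O(e^{-cR})$. Therefore

$$\Sigma(p)=p_ip_{i+1}(e_i-e_{i+1})(e_i-e_{i+1})'+O(e^{-cR}).$$

The Jacobian sends $w=(w_1,\dots,w_d)$ to $\Sigma(p)(w_j'x)_{j\le d}$. Let $\bar H$ and $\bar G$ be the sums of the pairs over these $n(d-1)$ signals, with outcomes at the vertices. The last display gives

$$\bar G\succeq(1-o(1))\bar H-Ce^{-cR}I .$$

For each $i$, the matrix of the $n$ signals has least singular value at least $cR^{-2}$. Hence, for large $R$, we have $\bar H\succeq cR^{-4}I$ on the subspace $\sum_jw_j=0$, which is its range. It follows that $\tau(\theta)\ge\operatorname{tr}(\bar G\bar H^+)\ge n(d-1)-o(1)$ as $R\to\infty$. This proves the last assertion.

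### B.2. Proof of Theorem 5

Take $L>1$ and an integer $M>1$. Put $a_{ii}=1$, $a_{ij}=1/M$ for $j>i$, and $a_{ij}=ML^2$ for $j<i$. Consider first the $k$ pairs

$$H_i=\operatorname{diag}(a_{i1},\dots,a_{ik}),\qquad G_i=e_ie_i' .$$

If pair $i$ has total weight $\mu_i$, the left side of (2) is $\sum_iq_i$, where

$$q_i=\frac{\mu_i}{1+\sum_j\mu_ja_{ji}}\le1 .$$

For $i\ne j$ we have $q_iq_j\le1/(a_{ij}a_{ji})=L^{-2}$. So at most one $q_i$ exceeds $1/L$, and $\tau\le1+k/L$.

Now use the pairs in the order $1,\dots,k$, each $M$ times with unit weight. On the $t$th use of pair $i$, the $i$th diagonal entry of $\Lambda$ is $i+t$. The left side of (1) is thus at least $k\ln(M/(k+1))$, while the final matrix has norm at most $1+kM^2L^2$. Choosing first $L$ and then $M$ large gives $\tau\le1+\varepsilon/2$ and $\kappa\ge k/2-\varepsilon/2$.

It remains to realise these pairs approximately. As $z\to(1/2,1/2,0,\dots,0)$, the matrix $4\Sigma(z)$ tends to $2ff'$, where $f=(e_1-e_2)/\sqrt2$. Let $O_i$ be an isometry of $\mathbb R^k$ onto the tangent space of the simplex with $O_ie_i=f$. Define

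$$\xi(\theta,i)=p+2^{-1/2}O_iH_i^{1/2}\theta .$$

Take $p$ interior and close to $(1/2,1/2,0,\dots,0)$, and let $\Theta$ be a small ball about the origin. Signal $i$ then has $H=H_i$. Throughout $\Theta$, its largest $G$ lies between $e_ie_i'-\frac{\varepsilon}{2k}H_i$ and $e_ie_i'+\frac{\varepsilon}{2k}H_i$. By (2) and (3), this perturbation changes $\tau$ and $\kappa$ by at most $\varepsilon/2$.

### B.3. Proof of Theorem 6

Let $\beta$ be the reciprocal of a positive integer. Take $\Omega=\Gamma=[-1,1]\times[-\beta,\beta]$ and $\lambda=\frac12\|\gamma-y\|^2$. Let $\Theta=[-1,1]$, and let the signals be the pairs $(b,\delta)\in[-1,1]\times[0,1]$. With $u=\theta-b$ and $\nu=\beta/40$, define

$$\xi(\theta,(b,\delta))=\nu\big(\beta\delta u^3,\ \delta^2u^2+u^4\big).$$

These predictions lie in the interior of the rectangle. Since $3\delta u^2\le2\delta^2|u|+4|u|^3$, the two entries of the Jacobian satisfy $|J_1|\le\beta|J_2|$. Hence

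$$G=\operatorname{Var}(J'Y)\le(|J_1|+\beta|J_2|)^2\le4\beta^2H ,$$

and Proposition 3 gives $\kappa^*\le4\beta^2$.

Put $q=\beta/1000$ and $a_e=\nu\beta q^{4e}$. The adversary plays in stages $e=1,2,\dots$, and stage $e$ lasts $n_e=a_e^{-2}$ steps. Its signal is $(b_e,q^e)$, with $b_1=0$. Its outcomes are $(\pm1,2\nu q^{4e})$, with independent fair signs. Let $S_e$ be the sum of these signs, and let $\sigma_e\in\{-1,1\}$ satisfy $\sigma_eS_e=|S_e|$. Put $b_{e+1}=b_e+\sigma_eq^e$.

Every learner has expected loss at least $n_e/2$ in stage $e$. After $E$ stages, consider the competitor $\theta=b_{E+1}$. In stage $e\le E$ it has $u=\sigma_eq^e(1+\iota)$ with $|\iota|\le2q$. Its first coordinate is $\sigma_ea_e(1+\iota)^3$. Its second coordinate differs from that of the outcome by at most $7|\iota|\nu q^{4e}\le0.014a_e$. So its loss in the stage is at most

$$n_e/2-0.99\,a_e|S_e|+0.51 .$$

By Hölder's inequality, $\mathbf E|S_e|\ge(\mathbf ES_e^2)^{3/2}/(\mathbf ES_e^4)^{1/2}\ge\sqrt{n_e/3}$. Each stage therefore contributes at least $1/20$ to the expected regret. The length $T$ of the first $E$ stages satisfies $\ln T=8E\ln(1/q)+O(1)$. Thus

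$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\ge\frac1{160\ln(1000/\beta)} ,$$

which exceeds $4A\beta^2\ge A\kappa^*$ when $\beta$ is small.
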